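\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\var}{\operatorname{var}}

\title{Majority margins of 2-dimensional Euclidean preferences\\ and halving lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escoffier, Spanjaard and Tydrichov\'a showed that every weighted tournament on $n$ candidates, with weights of the same parity and at most $W$, is induced by $O(Wn^2)$ voters in the plane under norm $\ell_2$. They proved the same under $\ell_1$ and $\ell_\infty$ for bipartite tournaments with even weights. In this note, we study how far this number of voters can be reduced. Under $\ell_1$ and $\ell_\infty$, at most a polylogarithmic factor can be saved in the worst case. Under $\ell_2$, almost every tournament requires $\Omega(Wn^{7/4}/\log^3 n)$ voters if each arc is to be won by a margin of at least $W$. The bound becomes $Wn^{2-o(1)}$ if the conjecture of Erd\H{o}s, Lov\'asz, Simmons and Straus on halving lines is true. In the other direction, we turn point sets with many halving lines into elections, and show that $Wn^2/2^{\Omega(\sqrt{\log n})}+O(n^3)$ voters suffice under $\ell_2$. For large weights, the saving under $\ell_2$ thus exceeds every power of $\log n$.
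\end{abstract}

\section{Introduction}

Many aggregation rules, including those of Kemeny and Slater, depend only on the majority margins between candidates. By the theorems of McGarvey~\cite{mcgarvey} and Debord~\cite{debord}, these margins can be any integers of the same parity. Escoffier, Spanjaard and Tydrichov\'a~\cite{est} proved that this remains true when voters and candidates are points of the plane and preferences are given by $\ell_2$ distances. Under $\ell_1$ and $\ell_\infty$, they obtained all weighted bipartite tournaments with even weights.

Their constructions devote a separate group of voters to each arc. With $n$ candidates and weights up to $W$, they use $O(Wn^2)$ voters. When all the weights of a tournament are equal, each arc is supported by only a fraction $1/2+O(n^{-2})$ of the electorate. Unrestricted preferences do much better: Alon~\cite{alon} showed that every tournament can be realized with majorities $1/2+\Omega(n^{-1/2})$, and that this is optimal. One may therefore ask whether the very narrow majorities of~\cite{est} are forced by the geometry of the plane.

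Under $\ell_2$, the answer involves a classical problem of discrete geometry. A \emph{$k$-edge} of a finite set $P\subset\mathbb{R}^2$ is a non-vertical segment between two points of $P$ whose line contains no third point of $P$ and has exactly $k$ points of $P$ below it. Halving lines are the case $k=(|P|-2)/2$. Let $h(m)$ be the largest number of $k$-edges of a set of $m$ points in general position, maximized over $k$. Dey~\cite{dey} proved that $h(m)=O(m^{4/3})$, and a recent preprint~\cite{openai} lowers the exponent for halving lines by an unspecified constant. T\'oth~\cite{toth} proved that $h(m)\ge m2^{\Omega(\sqrt{\log m})}$. Erd\H{o}s, Lov\'asz, Simmons and Straus~\cite{elss} conjectured that $h(m)=O(m^{1+\beta})$ for every $\beta>0$.

Our first result consists of lower bounds. We say that a profile \emph{supports} an oriented graph \emph{with margin $W$} if every arc is won by a margin of at least $W$. ``Almost every'' refers to a proportion that tends to $1$ as $n\to\infty$.

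\begin{theorem}\label{th:lower}
The following statements hold simultaneously for all $W>0$.
\begin{itemize}
\item[(a)] For almost every orientation $T$ of the complete bipartite graph $K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$, every 2-dimensional $\ell_1$- or $\ell_\infty$-Euclidean profile that supports $T$ with margin $W$ has $\Omega(Wn^2/\log^{9/2}n)$ voters.
\item[(b)] For almost every tournament $T$ on $n$ vertices, every 2-dimensional $\ell_2$-Euclidean profile that supports $T$ with margin $W$ has $\Omega(Wn^{7/4}/\log^3 n)$ voters.
\item[(c)] If $h(m)=O(m^{1+\beta})$ for a fixed $\beta>0$, then (b) also holds with the bound $\Omega(Wn^{2/(1+\beta)}/\log^3 n)$.
\end{itemize}
\end{theorem}

The constructions of~\cite{est} under $\ell_1$ and $\ell_\infty$ are therefore optimal up to a polylogarithmic factor. If the conjecture of~\cite{elss} is true, the construction under $\ell_2$ is optimal up to a factor $n^{o(1)}$. This last factor cannot be made polylogarithmic:

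\begin{theorem}\label{th:upper}
Every weighted tournament on $n$ vertices, with weights of the same parity and at most $W$, is inducible by a 2-dimensional $\ell_2$-Euclidean profile with at most $Wn^2/2^{\Omega(\sqrt{\log n})}+O(n^3)$ voters.
\end{theorem}

We derive Theorem~\ref{th:upper} from a general way of converting $k$-edges into savings of voters.

\begin{theorem}\label{th:transfer}
Let $P\subseteq\{1,\dots,U\}^2$ be nonempty, with $U\ge2$. Suppose that, for some $k$, a fraction at least $\alpha>0$ of the points of $P$ are each incident to at least $D\ge1$ $k$-edges. If $n\ge U^{25}$, then every weighted tournament on $n$ vertices, with weights of the same parity and at most $W$, is inducible by a 2-dimensional $\ell_2$-Euclidean profile whose number of voters is
$$O\Big(\frac{Wn^2\log^{3/2}n}{\alpha\sqrt D}+n^3\Big).$$
\end{theorem}

We do not determine the exponent under $\ell_2$ unconditionally. By Theorem~\ref{th:transfer}, showing that it equals $2$ would also prove a restricted form of the halving lines conjecture. It would exclude, for each $\delta>0$ and large $U$, subsets of the $U\times U$ grid in which a constant fraction of the points lie on $U^\delta$ halving lines each.

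For comparison with Alon's theorem, let $q(n)$ be the supremum of the numbers $q$ such that every tournament on $n$ vertices has a 2-dimensional $\ell_2$-Euclidean profile in which a fraction at least $1/2+q$ of the voters agree with each arc. Theorem~\ref{th:lower}, and Theorem~\ref{th:upper} with all weights equal and tending to infinity, give the following.

\begin{corollary}
We have $n^{-2}\,2^{\Omega(\sqrt{\log n})}\le q(n)\le O(n^{-7/4}\log^3n)$. If the conjecture of Erd\H{o}s, Lov\'asz, Simmons and Straus is true, then $q(n)=n^{-2+o(1)}$.
\end{corollary}

To our knowledge, the bounds available so far were $q(n)=\Omega(n^{-2})$ from~\cite{est} and $q(n)=O(n^{-1/2})$ from~\cite{alon}. The closest work on margins in a geometric setting is that of Alon, Gonen, Hazan and Moran~\cite{aghm}. They use discrepancy to show that weighted majorities of halfplanes can realize all labelings of $M$ suitably placed points with relative margin of order $M^{-3/4}$, and no more. For $M=\binom n2$, this corresponds to the exponent $3/2$. To go further, we use the fact that only halfplanes containing one fixed number of voters need to be controlled.

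Section~\ref{sec:def} gathers the notation and the tools. Theorem~\ref{th:lower} is proved in Section~\ref{sec:l1} under $\ell_1$ and $\ell_\infty$, and in Section~\ref{sec:l2} under $\ell_2$. Section~\ref{sec:upper} contains the constructions.

\section{Definitions and notations}\label{sec:def}

Logarithms are in base $2$. Implied constants are absolute, except in Theorem~\ref{th:lower}(c), where they depend on the assumed bound on $h$.

\subsection{Euclidean preferences and weighted tournaments}

A profile consists of $n$ candidates and a nonempty finite set $V$ of voters, each of whom has a strict ranking of the candidates.

\begin{definition}
A profile is \emph{2-dimensional $\ell_p$-Euclidean} if its voters and candidates can be placed in $\mathbb{R}^2$ so that every voter ranks the candidates by strictly increasing $\ell_p$ distance.
\end{definition}

We identify voters and candidates with their positions. Small perturbations of the positions do not change the profile. The map $(x,y)\mapsto(x+y,x-y)$ is an isometry from $\ell_1$ to $\ell_\infty$, so these two norms give the same profiles.

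For an ordered pair $e=(a,b)$ of candidates, let $s_e(v)=1$ if voter $v$ prefers $a$, and $s_e(v)=-1$ otherwise. The \emph{margin} of $e$ is $\sum_{v\in V}s_e(v)$.

\begin{definition}
A \emph{weighted tournament} is an integer function $w$ on ordered pairs of distinct candidates with $w(a,b)=-w(b,a)$. Its \emph{weights} are the numbers $|w(a,b)|$. A profile \emph{induces} $w$ if the margin of each pair $(a,b)$ equals $w(a,b)$.
\end{definition}

\subsection{Tools}

We use four known results.

\begin{itemize}
\item \emph{Rounding.} Let $\mathbf u_1,\dots,\mathbf u_m\in\mathbb{R}^d$, $d\ge2$, have Euclidean norm at most $1$, and let $x_1,\dots,x_m\ge0$. There are integers $z_i\ge0$ with $\|\sum_i(z_i-x_i)\mathbf u_i\|_\infty=O(\sqrt{\log d})$. This is Banaszczyk's theorem~\cite{bana} combined with the rounding theorem of Lov\'asz, Spencer and Vesztergombi~\cite{lsv}.
\item \emph{Sign patterns.} For $N\ge d\ge2$, a family of $N$ polynomials of degree at most $2$ in $d$ real variables has at most $(100N/d)^d$ sign patterns \cite[Section~6.2]{matousek}.
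\item \emph{Crossing lemma.} A simple graph with $m$ vertices and $E\ge4m$ edges, drawn with straight segments on points in general position, has at least $E^3/(64m^2)$ crossing pairs of edges \cite[Section~4.3]{matousek}.
\item \emph{Hoeffding's inequality.} A sum of independent random variables $X_i\in[-c_i,c_i]$ exceeds its mean by more than $t(\sum_ic_i^2)^{1/2}$ with probability at most $e^{-t^2/2}$. The same holds for deviations below the mean.
\end{itemize}

\subsection{From large margins to small electorates}

All our lower bounds rest on the next lemma. It combines the use of discrepancy to build small approximations~\cite{mww} with a counting argument in the manner of Stearns~\cite{stearns}.

\begin{lemma}\label{lem:compress}
Almost every orientation $T$ of $K_n$, and almost every orientation $T$ of $K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$, has the following property. Consider a 2-dimensional $\ell_2$- or $\ell_\infty$-Euclidean profile, numbers $A,B\ge1$ and $\epsilon>0$, and an integer $d\le n^5$. Suppose that there are vectors $\mathbf a_e\in\mathbb{R}^d$ and $\mathbf b_v\in[-2,2]^d$ such that, for all arcs $e$ of $T$ and all voters $v$,
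$$\|\mathbf a_e\|_1\le A,\qquad \langle\mathbf a_e,\mathbf b_v\rangle\le s_e(v),$$
$$\frac1{|V|}\sum_{v\in V}\|\mathbf b_v\|_2\le B,\qquad \frac1{|V|}\sum_{v\in V}\langle\mathbf a_e,\mathbf b_v\rangle\ge\epsilon.$$
Then $\epsilon=O(AB\,n^{-2}\log^{3/2}n)$.
\end{lemma}

\begin{proof}
Let $\nu_v=1+\lfloor\|\mathbf b_v\|_2\rfloor$, which is at most $n^3$ for large $n$. The vectors $\mathbf u_v=(\mathbf b_v/\nu_v,1)$ have norm at most $\sqrt2$. Let $H=O(\sqrt{\log n})$ be the resulting bound on the rounding error. Round the numbers $x_v=2AH\nu_v/(\epsilon|V|)$ to integers $z_v\ge0$. Since $\epsilon\le1$, the last coordinate gives
$$s:=\sum_vz_v\le \frac{2AH(B+1)}\epsilon+H\le\frac{5ABH}\epsilon.$$
The other coordinates give, for every arc $e$,
$$\sum_v\frac{z_v}{\nu_v}s_e(v)\ge\Big\langle\mathbf a_e,\sum_v\frac{z_v}{\nu_v}\mathbf b_v\Big\rangle\ge2AH-AH>0.$$
Hence $T$ is determined by a weighted majority vote of $s$ voters, with weights in $\{1,1/2,\dots,1/n^3\}$.

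We count the orientations that can be obtained in this way. Under $\ell_2$, the preference of $v$ between $a$ and $b$ is the sign of a quadratic polynomial in their coordinates. Under $\ell_\infty$, it is determined by the signs of the four polynomials $(v_i-a_i)^2-(v_j-b_j)^2$, where $i,j\in\{1,2\}$. In total there are at most $4sn^2$ polynomials in $2(n+s)$ variables. Including the choice of the weights, electorates of at most $s$ voters produce at most $2^{O((n+s)\log n)}$ orientations.

Since there are $2^{\Omega(n^2)}$ orientations, almost all of them require $s=\Omega(n^2/\log n)$. Comparing with $s\le5ABH/\epsilon$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{th:lower} under $\ell_1$ and $\ell_\infty$}\label{sec:l1}

It suffices to consider $\ell_\infty$. We may assume that no two candidates share a coordinate.

We first describe the voters who agree with an arc $(a,b)$; see~\cite{est2} for a detailed study of such regions. Reflecting or exchanging the coordinates permutes the four linear forms $x$, $y$, $x+y$, $x-y$ up to sign. Using these operations, assume that $b_1-a_1\ge b_2-a_2>0$. Since $a_i-v_i<b_i-v_i$ and $v_i-b_i<v_i-a_i$, voter $v$ prefers $a$ exactly when
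$$\max(v_1-a_1,\,v_2-a_2)<\max(b_1-v_1,\,b_2-v_2).$$
This holds if and only if one of the following two exclusive conditions is met:
\begin{itemize}
\item $v_1+v_2<a_1+b_2$;
\item $a_1+b_2\le v_1+v_2<a_2+b_1$ and $2v_1<a_1+b_1$.
\end{itemize}
So the supporters of each arc form a disjoint union of two sets of the form $\{v: f(v)\in I,\ g(v)\in J\}$, where $f,g$ are among the four forms and $I,J$ are intervals.

The endpoints of all these intervals cut $\mathbb{R}$ into $O(n^2)$ pieces, each a point or an open interval. Build a balanced binary tree on the pieces, and call an interval \emph{canonical} if it is the union of the pieces below a node. Each of our intervals is a disjoint union of $O(\log n)$ canonical intervals, and each real number lies in $O(\log n)$ canonical intervals.

Give $\mathbf b_v$ one coordinate for each of the $O(n^4)$ tuples $(f,g,I,J)$ with $I,J$ canonical. It equals $1$ if $f(v)\in I$ and $g(v)\in J$, and $0$ otherwise. Add one coordinate that always equals $1$. Then $\|\mathbf b_v\|_2=O(\log n)$, and $s_e(v)=\langle\mathbf a_e,\mathbf b_v\rangle$ for a vector $\mathbf a_e$ with $\|\mathbf a_e\|_1=O(\log^2n)$. Lemma~\ref{lem:compress} gives $W/|V|=O(n^{-2}\log^{9/2}n)$, which is part~(a).

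\section{Proof of Theorem~\ref{th:lower} under $\ell_2$}\label{sec:l2}

Let $V$ be a set of $m$ points with distinct abscissas and no three collinear, and fix $1\le k\le m$. For a point $v=(x_v,y_v)$, put $f_v(t)=y_v-tx_v$. Call $t$ \emph{regular} if it is not the slope of a segment between two points of $V$. For regular $t$, let $S(t)$ be the set of the $k$ points of $V$ with the smallest values $f_v(t)$.

We need to bound how much $S(t)$ changes when it is observed in only a few directions. Dey's bound does not suffice as it stands, because $m$ can be arbitrarily large compared with $n$. We apply his convex chain argument~\cite{dey} to random matchings instead of $k$-edges.

\begin{lemma}\label{lem:coarse}
For all regular $t_0\le t_1\le\dots\le t_M$,
$$\sum_{i=1}^M|S(t_i)\setminus S(t_{i-1})|=O(mM^{1/4}).$$
\end{lemma}

\begin{proof}
Let $L_i=S(t_{i-1})\setminus S(t_i)$, $R_i=S(t_i)\setminus S(t_{i-1})$ and $d_i=|L_i|=|R_i|$. If $u\in L_i$ and $v\in R_i$, then $f_v-f_u$ is positive at $t_{i-1}$ and negative at $t_i$. Hence $x_u<x_v$, and the slope of $uv$ lies in $(t_{i-1},t_i)$. In particular, the complete bipartite graphs $G_i$ between $L_i$ and $R_i$ are edge-disjoint.

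Choose a perfect matching in each $G_i$. We claim that the union of these matchings has at most $\binom m2$ crossing pairs of edges.

Put a token on each point of $S(t_0)$, and let $t$ increase. When $t$ reaches the slope of a matching edge $uv$, with $u\in L_i$ and $v\in R_i$, move the token from $u$ to $v$. No point ever holds two tokens. Each token moves to the right along edges of increasing slopes, so it traces the graph of a convex function, which we call its chain. At time $t$, the token is on a vertex $v$ of its chain that minimizes $f_v(t)$.

Consider two chains, and let $g(t)$ and $g'(t)$ be the corresponding minima. Suppose that an edge of slope $s$ of the first crosses an edge of slope $s'$ of the second. Each of these edges has an endpoint strictly below the line of the other. Thus $g'(s)<g(s)$ and $g(s')<g'(s')$, so $g(t)=g'(t)$ for some $t$ strictly between $s$ and $s'$. At that time, the two tokens are on distinct points $u,v$ such that $uv$ has slope $t$. We charge the crossing to $\{u,v\}$.

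The pair $\{u,v\}$ determines $t$, and hence the two chains. It also determines the crossing. Indeed, take two crossings of the same two chains, and let $s^*$ be the slope of the segment between them. By convexity, both slopes at the left crossing are at most $s^*$, and both slopes at the right crossing are at least $s^*$. So the two crossings have different values of $t$. This proves the claim.

Now choose the matchings independently and uniformly at random. Two edges without a common endpoint, from $G_i$ and $G_j$, are both chosen with probability at least $1/(d_id_j)$. This includes the case $i=j$. For a power of two $d\ge1$, consider the union of the graphs $G_i$ with $d\le d_i<2d$. Taking expectations in the claim, we see that it has at most $2d^2m^2$ crossing pairs. By the crossing lemma, it has $O(m^{4/3}d^{2/3})$ edges. Since $G_i$ has $d_i^2\ge d\,d_i$ edges,
$$\sum_{i:\ d\le d_i<2d}d_i=O\big(\min\{m^{4/3}d^{-1/3},\ dM\}\big).$$
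Both terms in the minimum equal $mM^{1/4}$ at $d=mM^{-3/4}$. Summing the two geometric series gives the result.
\end{proof}

We can now prove part~(b). Consider a profile with $m$ voters that supports $T$ with margin $W$. After a perturbation, the voters are in general position as above, and every bisector of two candidates is non-vertical and has a regular slope. Put $k=\lceil(m+W)/2\rceil$, so that every arc has at least $k$ supporters.

Consider first the arcs $e_0,\dots,e_M$ whose supporters are below the bisector, numbered so that the slopes of the bisectors satisfy $t_0\le\dots\le t_M$. Every voter of $S(t_i)$ supports $e_i$. Set $\chi_i(v)=1$ if $v\in S(t_i)$, and $\chi_i(v)=-1$ otherwise. Then
$$\chi_i(v)\le s_{e_i}(v)\qquad\text{and}\qquad\frac1m\sum_v\chi_i(v)=\frac{2k-m}m\ge\frac Wm.$$
Let $\kappa(v)$ be the number of sign changes in $\chi_0(v),\dots,\chi_M(v)$. Take as coordinates of $\mathbf b_v$ the number $\chi_0(v)$ and the differences
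$$\chi_{(l+1)2^r}(v)-\chi_{l2^r}(v)\qquad(l,r\ge0,\ (l+1)2^r\le M).$$
By the binary expansion of $i$, the number $\chi_i(v)$ is a sum of $O(\log n)$ coordinates of $\mathbf b_v$, whose choice does not depend on $v$. For each $r$, at most $\kappa(v)$ of the differences are nonzero. Hence $\|\mathbf b_v\|_2^2=O((1+\kappa(v))\log n)$.

Treat the other arcs in the same way after reflecting the plane, and concatenate the two vectors obtained for each voter. Let $K$ be the average over the voters of the total number of sign changes in the two sequences. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:compress} applies with $A=O(\log n)$ and $B=O(\sqrt{(1+K)\log n})$. It gives
\begin{equation}\label{eq:K}
\frac Wm=O\Big(\frac{\sqrt{1+K}\,\log^3n}{n^2}\Big).
\end{equation}
Finally, $\sum_v\kappa(v)=2\sum_i|S(t_i)\setminus S(t_{i-1})|$ and $M<n^2$. So $K=O(\sqrt n)$ by Lemma~\ref{lem:coarse}, which proves~(b).

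For part~(c), let $\epsilon=W/|V|$, and draw $m=\lceil16\epsilon^{-2}\ln n\rceil$ voters from $V$ independently and uniformly. By Hoeffding's inequality, a given arc has margin less than $\epsilon m/2$ in the sample with probability at most $n^{-2}$. So some sample supports $T$ with margin $\epsilon m/2$, and we apply the argument above to it.

As $t$ increases, each change of $S(t)$ exchanges the two endpoints of a $(k-1)$-edge. Hence $K=O(h(m)/m)=O(m^\beta)$, and \eqref{eq:K} gives $\epsilon^{1+\beta}=O(n^{-2}\log^{3+\beta/2}n)$. Since $(3+\beta/2)/(1+\beta)\le3$, part~(c) follows.

\section{Proof of Theorems~\ref{th:upper} and~\ref{th:transfer}}\label{sec:upper}

We first allow voters to have real weights. We then use $k$-edges to build a family of lines on which prescribed margins are cheap to obtain. Finally, we place the candidates so that most of their bisectors fall into copies of this family.

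\subsection{Weighted electorates}

Fix a finite family of non-vertical lines. The \emph{sign vector} of a point lying on none of them has entry $1$ for each line below the point, and $-1$ for each line above it. A \emph{weighted electorate} is a finite set of such points with nonnegative real weights. Its \emph{balance} is the weighted sum of their sign vectors.

Suppose that there are $M$ lines with distinct slopes, numbered in order of slope. For $w\in\mathbb{R}^M$, let $\cost(w)$ be the least total weight of a weighted electorate with balance $w$. This function is subadditive and positively homogeneous. Put $\var(w)=\sum_{i=0}^M|w_{i+1}-w_i|$, where $w_0=w_{M+1}=0$.

\begin{lemma}\label{lem:var}
We have $\cost(w)\le\var(w)\le2\|w\|_1$. If the entries of $w$ are integers of the same parity, then $w$ is the balance of at most $\cost(w)+O(M^{3/2})$ voters of weight $1$.
\end{lemma}

\begin{proof}
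For $0\le i\le M$, let $g_i$ be the vector whose first $i$ entries are $1$ and whose other entries are $-1$. Take a direction whose slope separates the first $i$ slopes from the others. Two opposite points far away in this direction have sign vectors $g_i$ and $-g_i$.

The indicator vector of $\{i,\dots,M\}$ is $(g_M-g_{i-1})/2$, so it and its negative have cost at most $1$. This gives $\cost(w)\le\var(w)$, and $\var(w)\le2\|w\|_1$ is immediate. Moreover, $g_i-g_{i-1}$ is twice the $i$-th unit vector. So, as in~\cite{est}, a vector $w'$ with even entries is the balance of $\|w'\|_1$ voters.

By Carath\'eodory's theorem, some optimal weighted electorate for $w$ has at most $M+1$ points. Round each weight up or down at random, independently and preserving its expectation. The expected absolute error on each line is at most $\sqrt{M+1}$, so some outcome has an error of $\ell_1$ norm $O(M^{3/2})$. All entries of the error have the same parity. Adding one voter if necessary makes them even, and the error is then corrected by $O(M^{3/2})$ voters.
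\end{proof}

When the lines are the bisectors of the candidates, a voter above a bisector prefers the higher of the two candidates. A weighted tournament is then the vector of the required margins of the higher candidate over the lower one.

\subsection{From $k$-edges to a family of lines}

Let $P,U,k,\alpha,D,n$ be as in Theorem~\ref{th:transfer}, with $D$ an integer. Put $m=|P|$ and
$$\gamma=\frac{\log^{3/2}n}{\alpha\sqrt D}.$$
We will replace each point of $P$ by a small grid of voters. With uniform weights, all our lines will have the same balance. Shifting weight locally will then act on many lines at once.

\begin{lemma}\label{lem:gadget}
There is a positive integer $N\le n/\sqrt D$ with the following property. For every set $\mathcal W$ of at most $n^2$ vectors of $[-1,1]^N$, there are $N$ non-vertical lines such that each $w\in\mathcal W$ is within $O(\gamma)$, in every entry, of the balance of a weighted electorate of total weight $O(\gamma N)$.
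\end{lemma}

\begin{proof}
\emph{Indexing the lines.} Let each point incident to at least $D$ $k$-edges select $D$ of them. Direct every selected edge away from one point that selected it. This gives at least $\alpha mD/2$ edges, with out-degrees at most $D$. Each edge has a primitive integer direction $d=(d_1,d_2)$ with $d_1>0$ and $\|d\|_\infty<U$. For some power of two $L<U$, there are
$$E\ge\frac{\alpha mD}{2\log n}$$
edges with $L\le\|d\|_\infty<2L$. We keep only these.

Set $r=D^2$, $R=4Lr$ and $\Gamma=\{-R,\dots,R\}^2$. A \emph{site} is an element of $P\times\Gamma$. For an edge $e=(u,v)$ of direction $d$, let $\varphi_e(z)=d_1z_2-d_2z_1$. Our lines are indexed by the pairs $q=(e,c)$, where $c$ is a value taken by $\varphi_e$ on $\{-R/2,\dots,R/2\}^2$. Let $N$ be the number of these pairs, and define
$$O_q=\{(u,z):z\in\Gamma,\ \varphi_e(z)=c\},\qquad O'_q=\{(v,z):z\in\Gamma,\ \varphi_e(z)=-c\}.$$
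If $\|z\|_\infty\le R/2$, then $z+td\in\Gamma$ for all integers $|t|\le r$. On the other hand, a line of direction $d$ contains at most $2R/L+1$ points of $\Gamma$. Hence $r\le|O_q|=|O'_q|\le9r$, and
$$\frac{ER^2}{9r}\le N\le E|\Gamma|.$$
Since $D\le m\le U^2$ and $E\le m^2$, both $N\sqrt D$ and the number of sites are at most $144U^{15}\le n$.

Each site belongs to at most $D$ of the sets $O_q$. Moreover, for $q'\ne q$, the set $O_{q'}$ contains at most one site of $O_q\cup O'_q$. Indeed, it contains none if $q$ and $q'$ have the same edge, and two distinct $k$-edges with a common endpoint have different directions.

\smallskip
\emph{Points and lines.} Let $\theta=1/(2U)$ and let $\Lambda$ be large. To the site $(u,z)$ we attach the three points
$$\Lambda u+z+(0,j\theta),\qquad j\in\{-1,0,1\}.$$
Choose a sign $\omega_q\in\{-1,1\}$ for each $q$. For $q=(e,c)$ with $e=(u,v)$, the line $q$ passes through the midpoint $\Lambda(u+v)/2$ and through $\Lambda u+(0,c/d_1+\omega_q\theta/2)$. As $\Lambda\to\infty$, the heights above this line of the points of the sites $(u,z)$ and $(v,z)$ tend respectively to
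$$\frac{\varphi_e(z)-c}{d_1}+\Big(j-\frac{\omega_q}2\Big)\theta\qquad\text{and}\qquad\frac{\varphi_e(z)+c}{d_1}+\Big(j+\frac{\omega_q}2\Big)\theta.$$
These limits are nonzero, because $3\theta/2<1/d_1$. For any other $u'\in P$, the points of the sites $(u',z)$ are eventually on the same side of $q$ as $u'$ is of $e$. Thus, for large $\Lambda$, the line $q$ separates the three points of a site exactly when that site is in $O_q\cup O'_q$.

\smallskip
\emph{Weights.} First give every point the same weight $\lambda$. The points coming from $u$ and $v$ form a set symmetric about the midpoint, so their contributions to $q$ cancel. As $e$ is a $k$-edge, the balance on $q$ is $3\lambda|\Gamma|(m-2-2k)$, which does not depend on $q$. We cancel it with one additional point, far above or far below all the lines. This at most doubles the total weight.

Given $w\in\mathcal W$, define for each site $s$
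$$x_s=\sum_{q:\ s\in O_q}\frac{\omega_qw_q}{|O_q|},$$
and add $x_s/2$, $-x_s$, $x_s/2$ to the weights of its three points, from bottom to top. The total weight is unchanged. The balance on $q$ changes by $\omega_qx_s$ if $s\in O_q$, by $-\omega_qx_s$ if $s\in O'_q$, and by $0$ otherwise. So the balance on $q$ becomes
$$w_q+\omega_q\sum_{q'\ne q}\omega_{q'}\eta_{qq'},\qquad\text{where}\quad\eta_{qq'}=w_{q'}\,\frac{|O_q\cap O_{q'}|-|O'_q\cap O_{q'}|}{|O_{q'}|}.$$
For fixed $q$, at most $18rD$ of the $\eta_{qq'}$ are nonzero, and each has absolute value at most $1/r$. Hence $\sum_{q'\neq q}\eta_{qq'}^2\le18/D$.

Choose the signs $\omega_q$ independently and uniformly, and put $t=3\sqrt{\ln n}$. By Hoeffding's inequality, each of the inequalities
$$|x_s|\le\frac{t\sqrt D}r,\qquad\Big|\sum_{q'\ne q}\omega_{q'}\eta_{qq'}\Big|\le t\sqrt{18/D}$$
fails with probability at most $2n^{-9/2}$. There are at most $2n^3$ of them over all $w$, $s$ and $q$, so some choice of signs satisfies them all. For this choice, the error on each line is $O(\gamma)$, and all the weights are nonnegative if we take $\lambda=t\sqrt D/r$. The total weight is at most
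$$6\lambda m|\Gamma|=O(\lambda mR^2)=O\Big(\frac{t\sqrt D\,mN}E\Big)=O(\gamma N).\qedhere$$
\end{proof}

\subsection{Placing the candidates}

Consider $J$ clusters of $N$ candidates $c_{i,q}$, where $1\le i\le J$ and $1\le q\le N$. For $a=c_{i,p}$ and $j>i$, the \emph{block} $(a,j)$ consists of the $N$ pairs $\{a,c_{j,q}\}$, indexed by $q$. The blocks partition the pairs of candidates from different clusters.

\begin{lemma}\label{lem:place}
Let $N$ non-vertical lines and a finite set $Z$ of points on none of them be given. The candidates $c_{i,q}$ can be placed so that:
\begin{enumerate}
\item the bisectors are non-vertical and have distinct slopes, and cluster $j$ is higher than cluster $i$ for $j>i$;
\item for each block and each $z\in Z$, there is a voter whose sign vector on the block is the sign vector of $z$, and whose full sign vector has $\var\le16$ once its entries in the block are replaced by zeros.
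\end{enumerate}
\end{lemma}

\begin{proof}
Write line $q$ as $y=h_q-g_qx$. Perturb the lines, and then translate the lines and $Z$ far to the right. We may thus assume that no two lines are parallel, that their crossing points have distinct positive abscissas, and that the abscissas of $Z$ are positive and different from these. The ratios $\rho_{qq'}=(g_q-g_{q'})/(h_q-h_{q'})$ are the inverses of the abscissas of the crossing points, so they are positive and distinct.

We place a candidate $c$ at $(\delta\xi_c,y_c)$, where
$$\xi_{c_{i,q}}=4^i+\epsilon^ig_q,\qquad y_{c_{i,q}}=2^i+\epsilon^{2i}h_q.$$
We choose $\epsilon>0$ small first, and $\delta>0$ small afterwards. For two candidates $a,b$, put
$$\sigma(a,b)=\frac{\xi_b-\xi_a}{y_b-y_a},\qquad\tau(a,b)=y_a+y_b.$$
Their bisector is the line $2y=\tau-2\delta\sigma x+\delta^2\sigma(\xi_a+\xi_b)$. So sorting the bisectors by slope amounts to sorting the pairs by $\sigma$. Moreover, let $F=A\sigma+B-\tau$ be nonzero on all pairs. For small $\delta$, the voter $(A/(2\delta),B/2)$ is above a bisector exactly when $F>0$ on the corresponding pair. It is therefore enough to find such a function $F$ for each block and each $z\in Z$.

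Let $a=c_{i,p}$, $j>i$ and $\Delta=2^j-2^i$. Let $\sigma_0,\tau_0$ be the values of $\sigma,\tau$ for $a$ and the auxiliary point $(\xi,y)=(4^j,2^j)$. As $\epsilon\to0$,
\begin{align*}
\sigma_0&=2^i+2^j-\epsilon^i\big(g_p/\Delta+o(1)\big),\\
\sigma(a,c_{j,q})&=\sigma_0+\epsilon^j\big(g_q/\Delta+o(1)\big),\qquad\tau(a,c_{j,q})=\tau_0+\epsilon^{2j}h_q.
\end{align*}
Inside cluster $l$, we have $\sigma(c_{l,q},c_{l,q'})=\epsilon^{-l}\rho_{qq'}$. As in~\cite{est}, we use that the sums $2^i+2^j$ are distinct. For small $\epsilon$, all values of $\sigma$ are then distinct, and they increase in the following order. First come the pairs from different clusters, in one group for each $\{i,j\}$, by increasing $2^i+2^j$. Inside a group, the blocks $(c_{i,p},j)$ follow each other by decreasing $g_p$. Then come the pairs inside the clusters, by increasing $l$, and for each $l$ by increasing $\rho_{qq'}$.

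For the block $(a,j)$ and the point $z=(X,Y)$, take
$$F=X\Delta\epsilon^j(\sigma-\sigma_0)+\epsilon^{2j}Y-(\tau-\tau_0).$$
For small $\epsilon$, its signs are as follows.
\begin{itemize}
\item On $\{a,c_{j,q}\}$, we have $F=\epsilon^{2j}(g_qX+Y-h_q+o(1))$. This is positive if $z$ is above line $q$, and negative otherwise.
\item On another block $(c_{i,p'},j)$ of the same group, $F=\epsilon^{2i}(h_p-h_{p'}+o(1))$. Since $\rho_{pp'}>0$, this is negative before the block $(a,j)$ and positive after it.
\item On another group $\{i',j'\}$, we have $F=2^i+2^j-2^{i'}-2^{j'}+o(1)$. This is positive before the group $\{i,j\}$ and negative after it.
\item Inside cluster $l$, we have $F=X\Delta\epsilon^{j-l}\rho_{qq'}+2^i+2^j-2^{l+1}+o(1)$. This is positive for $l<j$, and also for $l>j$ because $X>0$. For $l=j$ it equals $\Delta(X\rho_{qq'}-1)+o(1)$, which is nonzero and changes sign at most once.
\end{itemize}
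So the pairs outside the block form at most eight intervals on which the sign is constant. Each interval contributes at most $2$ to $\var$.
\end{proof}

We can now prove Theorem~\ref{th:transfer}. Let $w$ be the given weighted tournament, where we may assume $W\ge1$. Take $N$ from Lemma~\ref{lem:gadget} and $J=\lceil n/N\rceil$. Add dummy candidates, with zero weights, to obtain $J$ clusters of size $N$. Note that $JN\le2n$.

There are $N\binom J2\le n^2$ blocks, and the block $(a,j)$ has the target vector $(w(c_{j,q},a)/W)_q\in[-1,1]^N$. Apply Lemma~\ref{lem:gadget} to these vectors. Then apply Lemma~\ref{lem:place} to the resulting lines, with $Z$ the set of all points of the resulting electorates. For each block, replace the points of its electorate by the corresponding voters, keeping their weights.

The union of these electorates has total weight $O(\gamma n^2)$. The difference between $w/W$ and its balance is the sum of three vectors:
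\begin{itemize}
\item the errors of the electorates on their own blocks, of total $\ell_1$ norm $O(\gamma n^2)$;
\item the negatives of their balances outside their own blocks, with total $\var=O(\gamma n^2)$;
\item the entries of $w/W$ inside the clusters, of $\ell_1$ norm at most $JN^2\le2n^2/\sqrt D$.
\end{itemize}
By Lemma~\ref{lem:var}, $\cost(w)=O(\gamma Wn^2)$. Deleting the dummy candidates does not increase the cost. The second part of Lemma~\ref{lem:var}, with $M=\binom n2$, now gives a profile with $O(\gamma Wn^2+n^3)$ voters that induces $w$. This proves Theorem~\ref{th:transfer}.

\subsection{Explicit construction}

For Theorem~\ref{th:upper}, it remains to exhibit a suitable set $P$. We use a variant of Nivasch's simplification~\cite{nivasch} of T\'oth's construction~\cite{toth}. Kov\'acs and T\'oth~\cite{kt} showed that it can be carried out with polynomially bounded ratios of distances. We give a short proof of the integer version that we need.

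Fix $i\ge1$ and let $a=2^i$. For $t=0,\dots,i$, we build a set $P_t\subset[0,1]\times\mathbb{R}^t$ and a set $E_t$ of segments between its points. Here a line is the graph of an affine function $f:[0,1]\to\mathbb{R}^t$, and $(x,y)$ is \emph{below} it if $y$ is lexicographically smaller than $f(x)$. We maintain three properties:
\begin{enumerate}
\item the endpoints of a segment have abscissas that are consecutive multiples of $2^{-t}$, and its line contains no other point of $P_t$;
\item for distinct segments $s,s'$, the interior of $s'$ is entirely below or entirely above the line of $s$;
\item the number of points, and the number of interiors of segments, below the line of $s$ do not depend on $s$.
\end{enumerate}

We start with $P_0=\{0,1\}$ and one segment. To go from $t-1$ to $t$, replace each point $u$ by its \emph{children} $(u,1),\dots,(u,a)$. For each segment $s=uv$, add the \emph{center}
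$$o_s=\Big(\frac{u+v}2,\ \frac a2+\frac34\Big),$$
and replace $s$ by the $2a$ segments that join $o_s$ to the children of $u$ and $v$.

Consider the new line through $o_s$ and a child of an endpoint of $s$, say $(u,j)$. Deleting the last coordinate gives the line of $s$. So the children of the other points, and the centers and the interiors of the new segments coming from any $s'\ne s$, lie on the same side as their parents did. Over $v$, the new line has last coordinate $a+3/2-j$. It therefore avoids all other children of $u$ and $v$, and exactly $(j-1)+(a+1-j)=a$ of them are below it. Each other segment from $o_s$ lies on the side of the child at its end. Properties 1--3 follow.

We have $|E_t|=(2a)^t$ and $|P_t|=a|P_{t-1}|+(2a)^{t-1}$. Hence
$$|P_i|=a^i\Big(2+\frac{2^i-1}a\Big)\le3a^i.$$
The last step creates $(2a)^{i-1}=a^i/2$ centers, each incident to $2a$ segments.

We now move to the plane. The $t$-th coordinate of the line of a segment of $E_i$ is an affine function with values in $\frac14\mathbb{Z}\cap[1,a]$ at two consecutive multiples of $2^{-t}$. So its values at the multiples of $1/a$ in $[0,1]$ are multiples of $1/(4a)$, of absolute value at most $2a^2$. Every point $(x,y)$ of $P_i$ is on such a line, and has $y\in[1,a]^i$. Thus, for each of these lines $f$, the entries of $4a(y-f(x))$ are integers of absolute value at most $12a^3$. With $b=16a^3$, apply the affine map
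$$(x,y)\longmapsto\Big(1+ax,\ 4a\sum_{t=1}^iy_t\,b^{\,i-t}\Big).$$
In base $b$, an integer whose digits have absolute value less than $b$ has the sign of its first nonzero digit. So this map is injective on $P_i$, and it preserves the position of every point of $P_i$ with respect to each of the lines.

The image $P$ lies in $\{1,\dots,U\}^2$ for $U=b^i=2^{i(3i+4)}$, and all the segments become $k$-edges for a single $k$. So Theorem~\ref{th:transfer} applies with $\alpha=1/6$ and $D=2^{i+1}$. For large $n$, take the largest $i$ such that $25i(3i+4)\le\log n$. Then $i=\Theta(\sqrt{\log n})$ and $\gamma=2^{-\Omega(\sqrt{\log n})}$, which proves Theorem~\ref{th:upper}.

\section{Conclusion}

Euclidean preferences in the plane can produce every tournament under $\ell_2$, but almost every tournament forces some very narrow majority. We have shown that the constructions of~\cite{est} use an optimal number of voters, up to a polylogarithmic factor, for bipartite tournaments under $\ell_1$ and $\ell_\infty$. Under $\ell_2$ and for large weights, the factor that can be saved is at least $2^{\Omega(\sqrt{\log n})}$ and at most $O(n^{1/4}\log^3n)$. It is $n^{o(1)}$ if the halving lines conjecture is true.

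Two questions are left open:
\begin{itemize}
\item Does Theorem~\ref{th:transfer} extend to point sets with arbitrary real coordinates and irregular degrees, with $n$ polynomial in $|P|$? This would make the statement $q(n)=n^{-2+o(1)}$ equivalent to the halving lines conjecture.
\item How do the largest possible majorities grow with the dimension, from those of the plane to Alon's bound $1/2+\Theta(n^{-1/2})$?
\end{itemize}

\end{document}
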